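# A Short Proof of the Convergence Rate of Regularized Regression with Zonal Translation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ran, Sheng and Wang bounded the error of regularized regression with zonal translation networks in terms of a K-functional. We give a short, self-contained proof of a stronger bound. The empirical solution exactly minimizes the true error once the center of the penalty is shifted, and the shift is estimated with the scalar Hoeffding lemma and Jensen's inequality. No population solution, operator theory or Hilbert space concentration theorem is needed. The constant left unspecified in the original theorem is made explicit, and its best value is determined up to an absolute factor.

**Keywords:** regularized regression learning; zonal translation network; K-functional; Hoeffding's lemma; convergence rate

**MSC:** 41A25

## 1. Introduction

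Networks formed from the translates of one function are a classical tool of approximation theory (see e.g. [1,2]). On the unit sphere their nodes are often taken from a positive quadrature rule (see [3]), and such networks have been used as hypothesis spaces for learning from noisy data (see e.g. [4,5]). This paper concerns the error analysis of the resulting algorithm.

Let $\rho$ be a probability measure on $Z=S^{d-1}\times[-M,M]$, $M>0$, with marginal $\rho_X$ on $S^{d-1}$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. Given a hypothesis space $(H,\|\cdot\|_H)$, a parameter $\lambda>0$ and an i.i.d. sample $z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, one estimates $f_\rho$ by

$$f_{z,\lambda}=\arg\min_{f\in H}\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda2\|f\|_H^2\Big).\tag{1}$$

The approximation ability of $H$ is measured by the K-functional

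$$D=D(f_\rho,\lambda)=\inf_{g\in H}\Big(\|g-f_\rho\|_\rho+\sqrt{\lambda/2}\,\|g\|_H\Big).$$

Ran, Sheng and Wang [5] take for $H$ the zonal translation network generated by a function $\phi\in C[-1,1]$ with positive Gegenbauer coefficients, on nodes forming a Marcinkiewicz-Zygmund inequality setting (MZIS). Their Corollary 2.1 asserts the existence of a constant $\kappa$ with

$$|f(x)|\le\kappa\|f\|_H,\qquad f\in H,\ x\in S^{d-1}.\tag{2}$$

Their main result, Theorem 3.1 of [5], states that for $0<\delta<1$, with confidence $1-\delta$,

$$\|f_{z,\lambda}-f_\rho\|_\rho\le4\kappa\Big(\frac{M}{\lambda\sqrt m}+\frac{D}{\lambda^{3/2}\sqrt m}\Big)\log\frac4\delta+D.\tag{3}$$

The proof in [5] introduces the population solution, that is, the minimizer of (1) with the empirical mean replaced by the integral. It compares the two solutions by convex analysis and then quotes a concentration theorem for Hilbert space valued random variables. The shortest earlier proofs of such estimates known to us are those of Smale and Zhou [6] and De Vito et al. [7]. They compare the same two solutions through resolvents of the empirical and integral operators, and they also rest on a Hilbert space concentration theorem (see e.g. [8]). Mourtada and Rosasco [9] avoid concentration by using exchangeability and operator convexity. Their bound holds in expectation and assumes $f_\rho\in H$, so it does not give (3).

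This paper makes two contributions. First, we prove (2) and (3) for all $m$, $\lambda$ and $\delta$, with an explicit $\kappa$ depending only on $\phi$ and $d$. The proof removes the term $D/(\lambda^{3/2}\sqrt m)$ and replaces $\log(4/\delta)$ by the smaller quantity $\sqrt{2\log(2/\delta)}$. It consists of the three short lemmas of Section 4 and one computation in Section 5.

Second, since [5] does not fix a value of $\kappa$, we determine which values are possible. Let $\kappa_0$ be the least constant in (2). Then (3) always holds with $\kappa=\kappa_0^2$, and it holds with $\kappa=\kappa_0$ for small $\lambda$. With $\kappa=\kappa_0$ and unrestricted $\lambda$ it is false in general. These facts are not needed for the first contribution.

Section 2 describes the network in coordinates. Section 3 states and discusses the results. Section 4 contains the lemmas, and Section 5 completes the proofs.

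We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, so that $|Au|\le|A||u|$. For a function $g$ on $Z$ with scalar, vector or matrix values we put

$$Pg=\int_Zg\,d\rho,\qquad P_zg=\frac1m\sum_{i=1}^mg(x_i,y_i).$$

## 2. Some Properties of the Zonal Translation Network

Fix $\phi\in C[-1,1]$, nodes $\zeta_1,\dots,\zeta_N\in S^{d-1}$ and weights $\mu_1,\dots,\mu_N>0$. The network $H$ of [5] and its norm are given by

$$f(x)=c_0+\sum_{k=1}^Nc_k\mu_k\,\phi(x\cdot\zeta_k),\qquad\|f\|_H^2=c_0^2+\sum_{k=1}^N\mu_kc_k^2 .$$

In the setting of [5] the coefficients are unique. In general we take the least value of the norm over all representations of $f$.

For an MZIS, the nodes and weights form a quadrature rule that is exact for polynomials up to a prescribed degree, and they satisfy Marcinkiewicz-Zygmund inequalities. We use only exactness for constants, which says that $\sum_k\mu_k=\omega_{d-1}$, the area of $S^{d-1}$.

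Put

$$\Psi(x)=\big(1,\sqrt{\mu_1}\,\phi(x\cdot\zeta_1),\dots,\sqrt{\mu_N}\,\phi(x\cdot\zeta_N)\big)^\top,\qquad f_v=v\cdot\Psi\quad(v\in\mathbb R^{N+1}).$$

Then $H=\{f_v:v\in\mathbb R^{N+1}\}$ and $\|f\|_H=\min\{|v|:f_v=f\}$. By the Cauchy-Schwarz inequality, the least constant in (2) is $\kappa_0=\max_x|\Psi(x)|$. Clearly

$$1\le\kappa_0\le\kappa_0^2\le\kappa_*:=1+\|\phi\|_\infty^2\sum_{k=1}^N\mu_k.\tag{4}$$

## 3. Convergence Rate of the Regularized Regression

### 3.1. Learning Framework

From now on we write

$$a=\frac\lambda2,\qquad\varepsilon=\sqrt{\frac{2\log(2/\delta)}m}.$$

In the coordinates of Section 2 we have $f_{z,\lambda}=f_w$, where

$$w=\arg\min_v\big(P_z[(y-f_v)^2]+a|v|^2\big),\tag{5}$$

and $D=\inf_v\big(\|f_v-f_\rho\|_\rho+\sqrt a\,|v|\big)$.

### 3.2. The Convergence Rate

**Theorem 3.1.** *Let $\phi\in C[-1,1]$, let the nodes and the positive weights be arbitrary, and let $\kappa=\kappa_*$. For all $m\ge1$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,*

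$$\|f_{z,\lambda}-f_\rho\|_\rho\le\frac{4\kappa M}{\lambda\sqrt m}\sqrt{2\log\frac2\delta}+D.\tag{6}$$

This contains the main theorem of [5].

**Corollary 3.1.** *Let $\phi\in C[-1,1]$ and let the nodes form an MZIS. Put $\kappa=1+\omega_{d-1}\|\phi\|_\infty^2$. Then (2) holds, and for all $m\ge1$, $\lambda>0$ and $0<\delta<1$ the bound (3) holds with confidence $1-\delta$.*

Both results are proved in Section 5.

### 3.3. The Choice of the Constant

A factor $\kappa$ is dropped in the last step of display (46) of [5]. For a given constant $\kappa$ in (2), the argument there therefore produces $\kappa^2$ in the first term of (3). The next proposition covers this corrected reading and examines the reading with the least constant.

**Proposition 3.1.** *Let $H$ be any network as in Section 2, and let $m\ge1$.*

*(i) For every $\kappa\ge\kappa_0^2$, $\lambda>0$ and $0<\delta<1$, the bounds (6) and (3) hold with confidence $1-\delta$.*

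*(ii) If $\lambda\le\kappa_0^{-8}$, then for every $\kappa\ge\kappa_0$ and $0<\delta<1$, the bound (3) holds with confidence $1-\delta$.*

*(iii) If (3) holds with confidence $1-\delta$ for all $\rho$, $\lambda$ and $\delta$, then $\kappa\ge\kappa_0^2/13$.*

The proof is given in Section 5. By (iii), the choice $\kappa=\kappa_0$ fails whenever $\kappa_0>13$. This occurs under the hypotheses of [5], since they allow $\phi$ to be multiplied by any positive number.

### 3.4. Conclusion and Discussion

We compare the proof with the earlier ones and record the origin of its ingredients.

(1) The proofs in [5–7] split the error at the population solution and estimate the two parts separately. Here a single minimizing property of $w$, inequality (11) below, gives both terms of (6). Regarding a computed solution as the exact solution of a nearby problem is the viewpoint of backward error analysis (see [10]).

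(2) The closest earlier estimate is that of De Vito et al. [7]. They also control the sample error by the deviations of the empirical second moments together with an a priori bound for the empirical solution, and this idea is theirs. The shift of the penalty replaces their resolvent identity and spectral estimates. We claim no improvement of the rates known for general kernels.

(3) Up to normalization, the squared norm of the network is an average over its neurons. Jensen's inequality therefore reduces the concentration to one scalar at a time, with no loss in $N$. The same device is the classical way to pass from the scalar Khintchine inequality to its Hilbert space version.

(4) Only Proposition 3.1 needs an inequality for vectors that are merely bounded in norm, and we prove it where it is used. Inequalities of this kind are well known, and the use of $\cosh$ of the norm follows Pinelis [8] (see also [11,12]).

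(5) The positivity of the Gegenbauer coefficients and the Marcinkiewicz-Zygmund inequalities play no role in (3). They are relevant to the separate question of how small $D$ is.

## 4. Some Lemmas

The first lemma is Hoeffding's [13]. We include the usual proof.

**Lemma 4.1.** *If $\eta$ is a random variable with values in $[-1,1]$, then $\mathbb E\,e^{t(\eta-\mathbb E\eta)}\le e^{t^2/2}$ for all real $t$.*

**Proof.** The logarithm of the left side and its first derivative vanish at $t=0$. Its second derivative is the variance of $\eta$ under the probability measure with density $e^{t\eta}/\mathbb Ee^{t\eta}$, and so is at most $1$. ∎

**Lemma 4.2.** *Let $\xi=(\xi_j)$ be a finite family of measurable real functions on $Z$ with $|\xi_j|\le b_j$, and let $B=(\sum_jb_j^2)^{1/2}>0$. Then $|(P_z-P)\xi|\le B\varepsilon$ with confidence $1-\delta$.*

**Proof.** Discard the indices with $b_j=0$. Put $S_j=m(P_z-P)\xi_j/b_j$ and $S=m|(P_z-P)\xi|/B$. Then $S^2=\sum_j(b_j/B)^2S_j^2$ is a convex combination of the $S_j^2$. The function $s\mapsto\cosh(t\sqrt s)$ is a power series with nonnegative coefficients, so it is convex and nondecreasing on $[0,\infty)$. Jensen's inequality, independence and Lemma 4.1 give

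$$\mathbb E\cosh(tS)\le\sum_j(b_j/B)^2\,\mathbb E\cosh(tS_j)\le e^{mt^2/2}.$$

Take $t=\varepsilon$. By Markov's inequality,

$$\operatorname{Prob}(S>m\varepsilon)\le2e^{-m\varepsilon^2}\,\mathbb E\cosh(\varepsilon S)\le2e^{-m\varepsilon^2/2}=\delta.\tag{7}$$

∎

The last lemma is deterministic.

**Lemma 4.3.** *Let $\kappa\ge\kappa_0^2$, and define the $(N+1)\times(N+2)$ matrices*

$$\xi(x,y)=\Psi(x)\Big(\frac{\sqrt\kappa\,y}M,\ \Psi(x)^\top\Big),\qquad\Delta=(P_z-P)\xi.\tag{8}$$

*Then for every sample $z$,*

$$\|f_w-f_\rho\|_\rho\le D+\frac{\sqrt2\,M}a\,|\Delta|.$$

**Proof.** Comparing $w$ with $v=0$ in (5), and setting the gradient at $w$ equal to zero, we get

$$a|w|^2\le M^2,\qquad aw=P_z[(y-f_w)\Psi].\tag{9}$$

Define the shift

$$c=\frac1a(P_z-P)[(y-f_w)\Psi]=\frac1a\,\Delta u,\qquad u=\begin{pmatrix}M/\sqrt\kappa\\-w\end{pmatrix}.\tag{10}$$

Since $P[y\Psi]=P[f_\rho\Psi]$, the equation in (9) becomes $a(w-c)=P[(f_\rho-f_w)\Psi]$. Thus $w$ is a critical point, and hence a minimizer, of the convex function

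$$v\longmapsto\|f_v-f_\rho\|_\rho^2+a|v-c|^2 .$$

Taking square roots, we obtain

$$\|f_w-f_\rho\|_\rho\le\|f_v-f_\rho\|_\rho+\sqrt a\,|v-c|\qquad\text{for all }v.\tag{11}$$

Apply (11) once to $v$ and once to $v+c$. Use the triangle inequality and $\|f_c\|_\rho\le\sqrt\kappa\,|c|$, and take the infimum over $v$. This gives

$$\|f_w-f_\rho\|_\rho\le D+\theta|c|,\qquad\theta=\min(\sqrt a,\sqrt\kappa).$$

By (9), $\theta^2|u|^2\le M^2+a|w|^2\le2M^2$. Hence $\theta|c|\le\sqrt2\,M|\Delta|/a$ by (10). ∎

## 5. Proofs of the Theorem and the Proposition

**Proof of Theorem 3.1.** The entries of $\Psi$ are bounded by $1,\sqrt{\mu_1}\|\phi\|_\infty,\dots,\sqrt{\mu_N}\|\phi\|_\infty$, and the squares of these bounds sum to $\kappa$. Also $|\sqrt\kappa\,y/M|^2\le\kappa$. So Lemma 4.2 applies to the entries of the matrix $\xi$ in (8) with $B^2=\kappa\cdot2\kappa$. With confidence $1-\delta$ we thus have $|\Delta|\le\sqrt2\,\kappa\varepsilon$, and Lemma 4.3 gives

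$$\|f_{z,\lambda}-f_\rho\|_\rho\le D+\frac{2\kappa M\varepsilon}a=D+\frac{4\kappa M\varepsilon}\lambda.$$

This is (6). ∎

**Proof of Corollary 3.1.** Here $\kappa=\kappa_*$, so (2) follows from (4). The inequality $\sqrt{2L}\le L+\frac12\le L+\log2$ with $L=\log(2/\delta)$ gives

$$\varepsilon\le\frac{\log(4/\delta)}{\sqrt m}.\tag{12}$$

Hence (6) implies (3). ∎

The proof of the main theorem is now complete. The rest of this section concerns only the choice of $\kappa$.

**Proof of Proposition 3.1.** *Proof of (i).* If $\kappa\ge\kappa_0^2$, the matrix in (8) satisfies $|\xi|\le\sqrt2\,\kappa$. By Lemma 4.3 and (12), it suffices to show that the conclusion of Lemma 4.2 holds whenever $|\xi|\le B$. We regard $\xi$ as a random vector and normalize $B=1$.

Fix a vector $s$ and write $s-P\xi=r\nu$ with $r\ge0$ and $|\nu|=1$. Let $\eta\in\{-1,1\}$ be an auxiliary random sign with $\mathbb E(\eta\mid\xi)=\nu\cdot\xi$. Then

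$$|s+\xi-P\xi|^2\le r^2+2r\,\nu\cdot\xi+1=\mathbb E\big((r+\eta)^2\mid\xi\big),\qquad r+\mathbb E\eta=\nu\cdot s .$$

Jensen's inequality for the nondecreasing convex function $\cosh(t\sqrt{\,\cdot\,})$, followed by Lemma 4.1 for $\pm t$, yields

$$\mathbb E\cosh(t|s+\xi-P\xi|)\le\mathbb E\cosh(t(r+\eta))\le e^{t^2/2}\cosh(t\,\nu\cdot s)\le e^{t^2/2}\cosh(t|s|).$$

Apply this to each observation in turn, conditionally on the preceding ones, with $s$ their centered sum. We get $\mathbb E\cosh(tS)\le e^{mt^2/2}$ for $S=m|(P_z-P)\xi|$, and (7) finishes the proof.

*Proof of (ii).* Form $\Delta$ as in (8) with $\kappa_0^2$ in place of $\kappa$. By the proof of (i), $|\Delta|\le\sqrt2\,\kappa_0^2\varepsilon$ with confidence $1-\delta$. We work on this event.

Let $v$ minimize $\|f_v-f_\rho\|_\rho^2+a|v|^2$, and put $h=w-v$. The minimum is at most $D^2$, so $\|f_v-f_\rho\|_\rho\le D$ and $\sqrt a\,|v|\le D\le M$. By (12) it is enough to show

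$$\|f_h\|_\rho\le4\kappa_0\varepsilon\Big(\frac M\lambda+\frac D{\lambda^{3/2}}\Big).\tag{13}$$

If $\varepsilon\ge\sqrt a$, then (9) gives $\|f_h\|_\rho\le\kappa_0|h|\le2\kappa_0M/\sqrt a\le4\kappa_0\varepsilon M/\lambda$.

Suppose that $\varepsilon<\sqrt a$. Then $|\Delta|\le\kappa_0^2\sqrt\lambda\le\kappa_0^{-2}$, and also $a\le\kappa_0^{-2}$. Put $q=(P_z-P)[(y-f_v)\Psi]$. Subtract $av=P[(y-f_v)\Psi]$ from the equation in (9) and take the inner product with $h$. This gives

$$P_z[f_h^2]+a|h|^2=h\cdot q.$$

In particular $|h|\le|q|/a$. Therefore

$$\|f_h\|_\rho^2\le P_z[f_h^2]+|\Delta||h|^2\le\frac{P_z[f_h^2]+a|h|^2}{\kappa_0^2a}\le\frac{|q|^2}{\kappa_0^2a^2}.$$

As in (10), we have $|q|\le|\Delta|(M/\kappa_0+|v|)\le\sqrt2\,\kappa_0^2\varepsilon\,(M/\kappa_0+D/\sqrt a)$. Hence

$$\|f_h\|_\rho\le\frac{2\sqrt2\,\varepsilon M}\lambda+\frac{4\kappa_0\varepsilon D}{\lambda^{3/2}},$$

which implies (13).

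*Proof of (iii).* Choose $x_0$ with $|\Psi(x_0)|=\kappa_0$, and let $\rho$ give mass $\frac12$ to each of the points $(x_0,\pm M)$. Then $f_\rho=0$ and $D=0$. With $\bar y=P_zy$, equation (9) gives

$$w=\frac{\bar y\,\Psi(x_0)}{\kappa_0^2+a},\qquad\|f_{z,\lambda}-f_\rho\|_\rho=\frac{\kappa_0^2\,|\bar y|}{\kappa_0^2+\lambda/2}.$$

The variable $W=m\bar y^2/M^2$ satisfies $\mathbb EW=1$ and $\mathbb EW^2\le3$. By the Cauchy-Schwarz inequality,

$$\tfrac34\le\mathbb E\big(W\,\mathbf 1_{W\ge1/4}\big)\le\big(3\operatorname{Prob}(W\ge\tfrac14)\big)^{1/2}.$$

So $|\bar y|\ge M/(2\sqrt m)$ with probability at least $\frac3{16}>\frac16$. For $\delta=\frac16$ this event meets the event on which (3) holds. Consequently

$$\frac{\kappa_0^2}{2\kappa_0^2+\lambda}\le\frac{4\kappa\log24}\lambda\qquad\text{for all }\lambda>0.$$

Multiplying by $\lambda$ and letting $\lambda\to\infty$, we obtain $\kappa_0^2\le4\kappa\log24\le13\kappa$. ∎
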